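# Short proofs of the lower bounds for combining initial segments of lists

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning, Ranking, Lower bounds, Relative loss bounds

**Abstract.** A combined list fills $N$ slots with top segments of $K$ disjoint base lists. Warmuth, Koolen and Helmbold showed that Hedge competes almost optimally with the best combined list. Their proof uses a quoted bound on the value of a prediction game, and two adversaries that react to the learner. We give a short self-contained proof of their lower bound theorem and of its companion for many lists, with the same constants. The requests are drawn uniformly from a pool of items, without looking at the learner. The analysis needs only the pigeonhole principle and the probability of a tied vote. The same argument proves their conjecture that Hedge is optimal up to a constant factor, for $N\ge K$.

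## 1. Introduction

We give a simple way to force misses on a learner that aggregates ranked lists. There are $K$ base lists of $N$ items each. In every trial the learner fills $N$ slots with top segments of these lists, and it loses one unit if the next requested item is absent. Suppose that some fixed combined list misses at most $B$ times. How much more must the learner lose?

Warmuth, Koolen and Helmbold [7] implement Hedge efficiently for this problem and prove that little room for improvement remains. Their Theorem 5.2 concerns $K=2$, with $N+1$ a power of two and $B$ a multiple of $\log_2(N+1)$. It says that every randomized learner can be made to suffer expected loss at least

$$B+\sqrt{B\log_2(N+1)/\pi}. \tag{1}$$

Their Section 5.4 uses a separate construction, with $k=\lfloor K/2\rfloor\le N$ pairs of lists and $B$ a multiple of $k$, to obtain

$$B+\sqrt{Bk/\pi}. \tag{2}$$

They conjecture that the two effects multiply, giving regret $\Omega(\sqrt{BK\ln(N/K)})$. We prove (1), (2) and the conjecture from scratch.

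**What becomes simpler.** Both proofs in [7] rest on a bound for a budgeted binary prediction game, quoted from [6]. The proof of (2) must also stop the learner from moving slots between pairs. For this it tracks the expected usage of each pair, treats live and dead pairs separately, transfers the quoted bound to a $(1+\epsilon)$-powerset game, rules out infinite plays, and lets $\epsilon$ tend to zero.

We need none of these steps, and we solve no game. Their role is taken over by one observation: *$N$ slots must miss at least $W$ items of a pool of size $N+W$.*

**Previous work.** We keep two ideas of [7]: halving the range of cutoffs, and pairing the lists. Steering such a search by the majorities of blocks of fair coins is the method of Ben-David, Pál and Shalev-Shwartz [2]. Filmus, Hanneke, Mehalel and Moran [4] prove the budgeted bound $B+\Theta(\sqrt{Bd}+d)$ for classes of Littlestone dimension $d$, which gives (1) up to the constant in the second term. As we recall it, their proof also ends with a phase that spends the leftover budget. Our two-list argument is a compact version of this approach that preserves the constant.

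Uniformly random play against a budget was analyzed by Abernethy, Warmuth and Yellin [1]. Uniform requests to paired items were used for caching by Bhattacharjee, Banerjee and Sinha [3]. Lemma 3.1 is classical. The ingredient that we have not found elsewhere is the shrinking pool of Section 3.3, which lets many searches share the same $N$ slots.

**Outline of the paper.** Section 2 fixes the setting. Sections 3.1 and 3.2 contain the entire proof of (1). Section 3.3 proves (2) and the conjectured bound, and Section 3.4 compares the latter with Hedge. Section 4 lists open problems. Appendix A recalls the known upper bound.

## 2. Setting

We fix $K\ge2$ disjoint base lists of $N\ge1$ items. Their contents never change, and we only request items that lie on them. A *combined list* is a vector $\boldsymbol c=(c_1,\dots,c_K)$ of nonnegative integers with sum $N$. It contains the top $c_i$ items of list $i$. The learner may randomize, and it may know the integer *budget* $B\ge0$.

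We say that *regret $R$ can be forced* if, for every learner, there is a finite request sequence on which some combined list has at most $B$ misses and the learner has expected loss at least $B+R$.

Our sequences are random and independent of the learner's coins. The earlier requests determine whether there is another trial, and from which distribution its request is drawn. The expected number of misses is therefore the expected sum of the conditional miss probabilities of the trials. This also holds for sequences of unbounded length, since all terms are nonnegative.

## 3. Lower bounds

Along with the requests we build a combined list, the *target*, by putting its slots to a vote.

### 3.1. Two building blocks

The first lemma says how much better a majority does than a fair coin.

**Lemma 3.1.** *Let $\sigma$ be the majority of $2b+1$ independent fair signs, and let $\varepsilon$ be one of these signs. Then $\mathbb E[\varepsilon\sigma]=\tau:=\binom{2b}{b}4^{-b}$, and*

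$$(2b+1)\,\tau/2\ \ge\ \sqrt{b/\pi}.$$

**Proof.** With probability $\tau$ the other $2b$ signs tie, and then $\sigma=\varepsilon$. Otherwise they determine $\sigma$, and $\varepsilon\sigma$ has conditional mean zero. The inequality is trivial for $b=0$. For $b\ge1$, repeated integration by parts (Wallis' formula) gives

$$\frac1{(2b+1)\tau}=\frac{2\cdot4\cdots(2b)}{3\cdot5\cdots(2b+1)}=\int_0^1(1-x^2)^b\,dx\le\int_0^\infty e^{-bx^2}dx=\frac12\sqrt{\frac\pi b}.\qquad\square$$

The second says that the target need not exhaust its budget.

**Lemma 3.2.** *Suppose that a random request sequence ends almost surely, and determines a target whose loss $M$ is always at most $B$. If every learner has expected loss at least $\mathbb E[M]+R$, then regret $R$ can be forced.*

**Proof.** Form a pool from the $N$ items of the target and one further item $z$. Append uniform requests from this pool until $z$ has been drawn $B-M$ times. This ends almost surely, and brings the loss of the target to exactly $B$.

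In each added trial the target misses with probability $1/(N+1)$, and the learner with at least this probability. So the learner's expected loss grows by at least $\mathbb E[B-M]$, to at least $B+R$. Some finite outcome of the random sequence reaches this average. $\square$

### 3.2. Lower bound using two lists

Let $S\ge1$, $n=2^S-1\le N$ and $B=Sb$. Split $n$ slots into *lots* of sizes $d_s=2^{S-s}$, for $s=1,\dots,S$. Then

$$d_s+d_{s+1}+\dots+d_S=2d_s-1. \tag{3}$$

Start from the counts $\boldsymbol c=(N-n,0,\dots,0)$. In stage $s=1,\dots,S$ do the following.

> Make $2b+1$ requests, choosing each by a fair coin between item $c_1+d_s$ of list 1 and item $c_2+d_s$ of list 2. Then add $d_s$ to the count of the list that was requested more often.

The final counts sum to $N$ and form the target.

By (3), the two positions used in a stage sum to $N+1$. No combined list contains both items, so the learner misses each request with probability at least $1/2$.

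The target contains the majority item of each stage. Hence it misses at most $b$ times per stage, and at most $B$ times in all. By Lemma 3.1, it misses each request with probability $(1-\tau)/2$.

Over the $S(2b+1)$ requests, the learner's expected loss thus exceeds that of the target by at least

$$S(2b+1)\tau/2\ \ge\ S\sqrt{b/\pi}\ =\ \sqrt{BS/\pi}.$$

Lemma 3.2 now gives the main theorem. Its case $K=2$, $N+1=2^S$ is Theorem 5.2 of [7].

**Theorem 3.3.** *Let $K\ge2$, let $S$ be an integer with $1\le S\le\log_2(N+1)$, and let $B$ be a multiple of $S$. Every randomized learner has expected loss at least*

$$B+\sqrt{BS/\pi}$$

*on some finite request sequence on which a combined list misses at most $B$ times.*

### 3.3. Lower bound using many lists

Now let $k,S\ge1$, $2k\le K$ and $kn\le N$, where again $n=2^S-1$. Group the first $2k$ lists into pairs, and start from $\boldsymbol c=(N-kn,0,\dots,0)$. Pair $j$ has $w_j$ slots left to award to its two lists, initially $n$. With $W=\sum_jw_j$, we always have $\sum_ic_i=N-W$.

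Call the top $c_i$ items of each list $i$ *awarded*. On each of the two lists of pair $j$, call the next $w_j$ items *open*. They exist because $c_i+w_j\le N$. The rule for requests is:

> While $W>0$, draw uniformly from the pool of all awarded and open items.

A request for an open item is a *vote* of its pair. It has a *sign* $\varepsilon=\pm1$, naming one of the two lists, and a *depth* $u\in\{1,\dots,w_j\}$ below the awarded items of that list. Each pair passes through stages $1,\dots,S$ at its own pace. Stage $s$ lasts for $2b+1$ votes of the pair, and then $d_s$ slots go to the list named by their majority $\sigma_s$. We choose $b$ below.

Every trial is a vote with probability at least $1/N$. So the process ends almost surely, after exactly $kS(2b+1)$ votes. The final counts form the target.

**The learner.** The pool has $(N-W)+2W=N+W$ items. Whichever $N$ items the learner holds, it misses with probability at least $W/(N+W)$. This is half the probability of a vote. Therefore

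$$\mathbb E[\text{loss of the learner}]\ \ge\ \tfrac12\,\mathbb E[\text{number of votes}]. \tag{4}$$

**The target.** Counts only grow, so the target can miss only votes. Fix a pair, and condition on the past and on the next request being a vote of this pair. The sign and depth of that vote are then independent and uniform. The range $\{1,\dots,2d_s-1\}$ of the depth depends only on the number of earlier votes of the pair. Hence all signs and depths of the pair are mutually independent.

Consider a vote $(\varepsilon,u)$ in stage $s$. The target contains it exactly when $u$ is at most the number of slots that its list has yet to receive, which is $\sum_{r\ge s}d_r(1+\varepsilon\sigma_r)/2$. The depth $u$ is independent of this number, and $\varepsilon$ is independent of $\sigma_r$ for $r>s$. By (3) and Lemma 3.1, the target contains the vote with probability

$$\frac1{2d_s-1}\sum_{r=s}^Sd_r\,\frac{1+\mathbb E[\varepsilon\sigma_r]}2=\frac12+\frac{d_s}{2d_s-1}\cdot\frac\tau2 .$$

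Sum over all votes and compare with (4). The learner's expected loss exceeds that of the target by at least

$$k\sqrt{\frac b\pi}\ \sum_{s=1}^S\frac{d_s}{2d_s-1}. \tag{5}$$

To apply Lemma 3.2, it remains to keep the target within budget.

**One stage.** Take $S=1$ and $b=B/k$. The target misses only minority votes, of which there are at most $kb=B$. Since $d_1=1$, the quantity (5) equals $\sqrt{Bk/\pi}$. This proves (2).

**Many stages.** Suppose that $x:=B/(kS)\ge6$, and take $b=\lfloor(x-1)/2\rfloor\ge x/4$. There are at most $B$ votes in all. Every term of the sum in (5) exceeds $1/2$, so (5) is at least

$$\frac{kS}2\sqrt{\frac{x}{4\pi}}\ \ge\ \frac{\sqrt{BkS}}8 .$$

**Small budgets.** Keep the rule for requests, but let a vote of depth $u$ immediately award $u$ slots to its list. Now the target never misses, and (4) still holds. The expected number $f(w)$ of further votes of a pair with $w$ slots left satisfies

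$$f(0)=0,\qquad wf(w)=w+\sum_{v<w}f(v).$$

Subtracting consecutive equations gives $f(w)-f(w-1)=1/w$, so $f(n)\ge\ln(n+1)=S\ln2$. Hence regret $\frac12kS\ln2\ge kS/3$ can be forced with every budget. When $B<6kS$, this exceeds $\sqrt{BkS}/8$.

We collect the three cases.

**Theorem 3.4.** *Let $k,S\ge1$ be integers with $2k\le K$ and $k(2^S-1)\le N$.*

1. *If $B$ is a multiple of $k$, then regret $\sqrt{Bk/\pi}$ can be forced.*
2. *For every budget $B$, regret $\max\{\sqrt{BkS}/8,\ kS/3\}$ can be forced.*

### 3.4. Discussion

Let $N\ge K$ and $D=K\log_2(1+N/K)$. The choices

$$k=\lfloor K/2\rfloor\ge K/3,\qquad S=\lfloor\log_2(1+N/k)\rfloor\ge\tfrac12\log_2(1+N/K)$$

are allowed in Theorem 3.4 and give $kS\ge D/6$. In the other direction, Hedge has expected loss at most $B+\sqrt{2B\Lambda}+\Lambda$ (see Appendix A), where

$$\Lambda=\ln\binom{N+K-1}{K-1}\le\ln\binom{N+K}K\le K\bigl(1+\ln(1+N/K)\bigr)\le2D .$$

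The two bounds match, as conjectured in [7, Section 5.5].

**Corollary 3.5.** *For $N\ge K\ge2$ and every budget $B$, the optimal worst-case expected loss is*

$$B+\Theta\Bigl(\sqrt{BK\ln(1+N/K)}+K\ln(1+N/K)\Bigr),$$

*with absolute constants. Tuned Hedge attains this order of regret.*

Neither (4) nor Lemma 3.2 uses that the learner picks top segments. So Theorem 3.4 holds even for learners that may hold any $N$ items.

## 4. Open problems

Uniform requests determine the order of the regret when $N\ge K$. Some questions remain.

- We did not optimize the constants in the second part of Theorem 3.4. What is the sharp leading constant?
- In late stages most requests go to awarded items. They cost no budget, but they take time. What is the optimal regret when the number of trials is bounded instead of the loss?

## Appendix A. The upper bound

Nothing in this appendix is new. The analysis is from [5] and the implementation is from [7].

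Hedge draws each of the $e^\Lambda$ combined lists with probability proportional to $\beta^{\text{its past loss}}$. A trial with miss probability $p$ multiplies the total weight by $1-(1-\beta)p$. If $L$ is the expected loss and some list has loss at most $B$, it follows that $\beta^B\le e^{\Lambda-(1-\beta)L}$.

For $B=0$ take $\beta=0$, with $0^0=1$, to get $L\le\Lambda$. Otherwise take $1/\beta=1+\sqrt{2\Lambda/B}$. Using $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$, we get

$$L\le B\,\frac{1+\beta}{2\beta}+\frac\Lambda{1-\beta}=B+\sqrt{2B\Lambda}+\Lambda .$$

To sample, let $M_{c,i}$ count the past requests to list $i$ at positions greater than $c$. The weight of $\boldsymbol c$ is $\prod_i\beta^{M_{c_i,i}}$. Put $P_i(y)=\sum_{c=0}^N\beta^{M_{c,i}}y^c$, and compute all products $P_1\cdots P_i$ modulo $y^{N+1}$ by Fast Fourier Transforms. Then draw $c_K,\dots,c_1$ in turn. With $m$ slots left, choose $c_i=c$ with probability proportional to $\beta^{M_{c,i}}$ times the coefficient of $y^{m-c}$ in $P_1\cdots P_{i-1}$. These probabilities telescope to the Hedge distribution. A trial takes $O(KN\ln(N+1))$ arithmetic operations.
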